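# A SHORT PROOF OF THE STRONG BCQ CHARACTERIZATION OF METRIC SUBREGULARITY FOR CONVEX GENERALIZED EQUATIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Ng proved that a closed convex generalized equation in Banach spaces is metrically subregular at a solution if and only if the strong basic constraint qualification holds, with one constant, at all nearby boundary points of the solution set. We prove this theorem, with the same constants, from two applications of the separation theorem and the convergence of a geometric series. No variational principle, subdifferential calculus or renorming is used. The main step produces a normal to a closed convex set by repeatedly taking midpoints. The formula for the modulus of subregularity and the global form of the theorem follow.

**Key words.** *metric subregularity, constraint qualification, normal cone, coderivative, approximate projection, support point*

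**AMS subject classifications.** *90C31, 90C25, 49J52, 46B20*

## 1. Introduction.

Consider real Banach spaces $X$ and $Y$, a multifunction $F:X\to 2^Y$ with closed convex graph, a closed convex set $A\subset X$ and a point $b\in Y$. These data define the generalized equation with constraint

$$b\in F(x)\quad\text{subject to } x\in A, \tag{GEC}$$

whose solution set $S=\{x\in A: b\in F(x)\}$ is closed and convex. We measure the failure of $x$ to solve (GEC) by the residual

$$f(x):=d(b,F(x))+d(x,A)\in[0,+\infty].$$

In the terminology of [4, 13], (GEC) is metrically subregular at $a\in S$ if, for some $\tau\in(0,+\infty)$,

$$d(x,S)\le \tau f(x)\quad\text{for all } x \text{ close to } a. \tag{1.1}$$

Zheng and Ng [13, Theorem 3.1] characterized this property by a dual condition: the strong basic constraint qualification (strong BCQ) must hold with a common constant at all boundary points of $S$ near $a$. Their theorem extends their earlier result on convex inequalities [12] and is related to the work of Burke and Deng [2] on weak sharp minima. Our purpose is to give a simpler proof of it.

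In [13], necessity is proved by renorming $X\times Y$, deriving by contradiction an error bound involving the distance to the graph of $F$, and applying a sum rule and the formula for the subdifferential of a distance function. Sufficiency rests on an approximate projection lemma quoted from [8, 9]. Huang and Wei [6, Theorem 3.1 and Proposition 4.1] gave another proof through tangent cones. It avoids the renorming, but it uses the sum rule and quotes a tangential form of the same lemma.

That lemma carries the real difficulty, because a point need not have a nearest point in $S$. The usual route to results of this kind is to apply Ekeland's variational principle [5], apply a sum rule to the perturbed problem, and then normalize the resulting functional and estimate the errors (cf. [7]). The general theory of error bounds rests on the same two tools (see [3]).

In Section 2 we replace this route by a direct construction. Starting outside $S$, we repeatedly move halfway toward an almost nearest point of $S$. The resulting points $x_n$ converge to a boundary point, and the convex sets $2^n(x_n-S)$ increase while avoiding a fixed ball about the origin. A functional that separates their union from this ball is the required normal. In Section 3 a second separation completes the proof of the theorem. Section 4 deduces its global form.

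## 2. Preliminaries.

We write $B(x,\delta)$ for an open ball, $B_{X^*}$ and $B_{Y^*}$ for the closed dual unit balls, and $\mathrm{bd}(K)$ for the boundary of a set $K$. The infimum of the empty set is $+\infty$. The normal cone to a convex set $K\subset X$ at $u\in K$ is

$$N(K,u):=\{x^*\in X^*:\langle x^*,s-u\rangle\le 0\ \ \forall s\in K\}.$$

With $\mathrm{Gr}(F)$ denoting the graph of $F$, the coderivative of $F$ at $(u,b)\in\mathrm{Gr}(F)$ is given by

$$D^*F(u,b)(y^*):=\{x^*\in X^*:\langle x^*,x-u\rangle\le\langle y^*,y-b\rangle\ \ \forall (x,y)\in \mathrm{Gr}(F)\}.$$

The only result that we use without proof is the following (cf. [10, Theorem 3.4(a)]).

SEPARATION THEOREM. *Let $U$ and $D$ be disjoint nonempty convex subsets of a real normed space, with $U$ open. Then there is a continuous linear functional $\ell$ such that $\ell(v)<\ell(w)$ for all $v\in U$ and $w\in D$.*

LEMMA 2.1. *Let $K$ be a nonempty closed convex subset of the Banach space $X$, let $x\in X$, and suppose that $0<r<d(x,K)<R<+\infty$. Then there exist $u\in\mathrm{bd}(K)$ and $x^*\in N(K,u)$ such that*

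$$\|x^*\|=1,\qquad \|x-u\|<R\qquad\text{and}\qquad \langle x^*,x-u\rangle\ge r.$$

*Proof.* Starting from $x_0:=x$, we construct points $x_{n+1}=\frac12(x_n+s_n)$, with $s_n\in K$, such that

$$r<2^n d(x_n,K)<R. \tag{2.1}$$

This holds for $n=0$. If it holds for $n$, then both $R$ and $2^{n+1}d(x_n,K)-r$ exceed $2^nd(x_n,K)$, so we can choose $s_n\in K$ with $2^n\|x_n-s_n\|$ smaller than both. The midpoint $x_{n+1}$ is at distance $\frac12\|x_n-s_n\|$ from each of $x_n$ and $s_n$. Hence

$$r<2^{n+1}d(x_n,K)-2^n\|x_n-s_n\|\le 2^{n+1}d(x_{n+1},K)\le 2^n\|x_n-s_n\|<R,$$

which gives (2.1) for $n+1$.

Since $\|x_{n+1}-x_n\|<2^{-n-1}R$, the sequence converges to a point $u$ with $\|x-u\|<R$. By (2.1), $x_n\notin K$ and $d(x_n,K)\to0$. Thus $u\in\mathrm{bd}(K)\subset K$.

The convex sets $D_n:=2^n(x_n-K)$ miss $B(0,r)$ by (2.1). They increase with $n$, because $K$ is convex and

$$2^n(x_n-s)=2^{n+1}\Big(x_{n+1}-\frac{s+s_n}{2}\Big)\quad\forall s\in K.$$

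Their union is therefore convex. Separating it from $B(0,r)$, we obtain $x^*\in X^*$ with $\|x^*\|=1$ and

$$\langle x^*,x_n-s\rangle\ge 2^{-n}r\quad\forall s\in K,\ \forall n\ge0.$$

Letting $n\to\infty$ gives $x^*\in N(K,u)$. Taking $n=0$ and $s=u$ gives $\langle x^*,x-u\rangle\ge r$. ∎

The statement of Lemma 2.1 is known. It is a reformulation of the approximate projection lemma [13, Lemma 2.1], attributed there to Ng and Yang [8, Proposition 1.3] and Ng and Zheng [9, Lemma 2.1]. Choosing successive almost minimizers with geometrically decreasing errors is also a classical device, found in the usual proofs of Ekeland's principle and of Simons' inequality [11]. Our contribution is the use of midpoints to make the sets $D_n$ increase, so that one separation gives an exact normal. We do not know an earlier source for this argument.

## 3. Strong BCQ and metric subregularity.

From now on $X,Y,F,A,b,S$ and $f$ are as in Section 1. For $u\in S$, put

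$$Q(u):=D^*F(u,b)(B_{Y^*})+\big(B_{X^*}\cap N(A,u)\big).$$

As defined in [13], (GEC) has the strong BCQ at $u$ with the constant $\tau\in(0,+\infty)$ if

$$N(S,u)\cap B_{X^*}\subset\tau Q(u). \tag{3.1}$$

The next lemma says that $Q(u)$ is the subdifferential of $f$ at $u$. This fact is implicit in [13, (3.7)], where it comes from the sum rule. We prove it by the standard separation argument for Lagrange multipliers.

LEMMA 3.1. *Let $u\in S$ and $v^*\in X^*$. Then $v^*\in Q(u)$ if and only if*

$$\langle v^*,x-u\rangle\le f(x)\quad\forall x\in X. \tag{3.2}$$

*Proof.* By definition, $v^*\in Q(u)$ means that there are $y^*\in B_{Y^*}$ and $z^*\in B_{X^*}$ with $v^*-z^*\in D^*F(u,b)(y^*)$ and $z^*\in N(A,u)$. These two inclusions together are equivalent to

$$\langle v^*,x-u\rangle\le\langle y^*,y-b\rangle+\langle z^*,x-z\rangle\quad\forall(x,y)\in\mathrm{Gr}(F),\ \forall z\in A. \tag{3.3}$$

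Indeed, (3.3) is the sum of their defining inequalities, and these are recovered from it by taking $z=u$ and $(x,y)=(u,b)$, respectively. The right side of (3.3) is at most $\|y-b\|+\|x-z\|$, so $v^*\in Q(u)$ implies (3.2).

Conversely, if (3.2) holds, then the convex set

$$D:=\{(y-b,\ x-z,\ \langle v^*,x-u\rangle):(x,y)\in\mathrm{Gr}(F),\ z\in A\}$$

misses the open convex set $U:=\{(p,q,t)\in Y\times X\times\mathbb R:\|p\|+\|q\|<t\}$. Take $\ell$ from the separation theorem. The origin lies in $D$ and in the closure of $U$, so $\ell<0$ on $U$ and $\ell\ge0$ on $D$. Since $(0,0,1)\in U$, we can scale $\ell$ by a positive factor so that

$$\ell(p,q,t)=\langle y^*,p\rangle+\langle z^*,q\rangle-t.$$

Then $\ell<0$ on $U$ gives $\|y^*\|\le1$ and $\|z^*\|\le1$, while $\ell\ge0$ on $D$ is (3.3). ∎

We can now prove the theorem of Zheng and Ng.

THEOREM 3.1. *Let $a\in S$ and $\tau,\delta\in(0,+\infty)$.*

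*(i) If $d(x,S)\le\tau f(x)$ for all $x\in B(a,\delta)$, then (GEC) has the strong BCQ with the constant $\tau$ at each point of $S\cap B(a,\delta)$.*

*(ii) If (GEC) has the strong BCQ with the constant $\tau$ at each point of $\mathrm{bd}(S)\cap B(a,\delta)$, then $d(x,S)\le\tau f(x)$ for all $x\in B(a,\delta/2)$.*

*Consequently, (GEC) is metrically subregular at $a$ if and only if, for some $\delta>0$, it has the strong BCQ with a common constant at all points of $\mathrm{bd}(S)\cap B(a,\delta)$.*

*Proof.* (i) Let $u\in S\cap B(a,\delta)$, $x^*\in N(S,u)\cap B_{X^*}$ and $x\in X$. Choose $t\in(0,1)$ so small that $w:=u+t(x-u)\in B(a,\delta)$. For every $s\in S$ we have $\langle x^*,w-u\rangle\le\langle x^*,w-s\rangle\le\|w-s\|$. Moreover, $f(u)=0$, and $f$ is convex because $\mathrm{Gr}(F)$ and $A$ are convex. Therefore

$$t\langle x^*,x-u\rangle\le d(w,S)\le\tau f(w)\le t\tau f(x).$$

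Dividing by $t\tau$ and applying Lemma 3.1, we get $x^*\in\tau Q(u)$.

(ii) Let $x\in B(a,\delta/2)\setminus S$ and $0<r<d(x,S)$. Since $d(x,S)<\delta/2$, Lemma 2.1 applies with $K=S$ and $R=\delta/2$. It gives $u\in\mathrm{bd}(S)$ and $x^*\in N(S,u)\cap B_{X^*}$, and $\|u-a\|\le\|u-x\|+\|x-a\|<\delta$. Hence $x^*\in\tau Q(u)$ by hypothesis, and Lemmas 2.1 and 3.1 yield

$$r\le\langle x^*,x-u\rangle\le\tau f(x).$$

Letting $r\uparrow d(x,S)$ finishes the proof. ∎

*Remark 3.1.* Let $\tau(a)$ be the infimum of the constants $\tau$ in (1.1), and let $\gamma(u)$ be the infimum of those in (3.1). By Lemma 3.1 and $f\ge0$, inclusion (3.1) persists when $\tau$ is increased. Neither part of Theorem 3.1 changes $\tau$, so we recover the modulus formula [13, (3.6)]:

$$\tau(a)=\inf_{\delta>0}\ \sup\{\gamma(u):u\in\mathrm{bd}(S)\cap B(a,\delta)\}\ \ge\ \gamma(a).$$

Here the supremum of the empty set is taken to be $0$.

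*Remark 3.2.* Any proof of Theorem 3.1 must contain or quote an existence result for normals, because the theorem implies the Bishop–Phelps theorem on the density of support points [1]. To see this, let $K\subset X$ be closed and convex, let $a\in\mathrm{bd}(K)$, and take $Y=\mathbb R$, $F(x)=[d(x,K)^2,+\infty)$, $b=0$ and $A=X$. Then $S=K$ and $f=d(\cdot,K)^2$, so (1.1) fails for every $\tau$. Since (3.1) is trivial when $N(K,u)=\{0\}$, every ball about $a$ contains a point of $K$ with a nonzero normal.

## 4. Global metric subregularity.

Suppose that $S\ne\emptyset$, and let $S^\infty:=\{h\in X:S+th\subset S\ \ \forall t\ge0\}$. In [13], a set $C\subset S$ is called a recession core of $S$ if $S=\mathrm{co}(C)+S^\infty$, where $\mathrm{co}$ denotes the convex hull. The set $S$ itself is an example. The global characterization in [13, Theorem 5.1] follows from Section 3 by the reduction to $C$ used there.

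COROLLARY 4.1. *Let $C$ be a recession core of $S$ and $\tau\in(0,+\infty)$. Then $d(x,S)\le\tau f(x)$ for all $x\in X$ if and only if (GEC) has the strong BCQ with the constant $\tau$ at each point of $C$.*

*Proof.* Necessity follows from Theorem 3.1(i). For sufficiency, let $u\in S$ and $x^*\in N(S,u)\cap B_{X^*}$. Write $u=\sum_{i=1}^m t_ic_i+h$ with $c_i\in C$, $t_i>0$, $\sum_i t_i=1$ and $h\in S^\infty$. Since $c_i\in S$ and $u+h\in S$, every term on the left of

$$\sum_{i=1}^m t_i\langle x^*,c_i-u\rangle+\langle x^*,h\rangle=0$$

is nonpositive, and hence zero. Thus $\langle x^*,c_1\rangle=\langle x^*,u\rangle$ and $x^*\in N(S,c_1)$. The strong BCQ at $c_1$ and Lemma 3.1 give

$$\langle x^*,x-u\rangle=\langle x^*,x-c_1\rangle\le\tau f(x)\quad\forall x\in X.$$

By Lemma 3.1 again, (3.1) holds at every $u\in S$. Now apply Theorem 3.1(ii) with any $a\in S$ and arbitrarily large $\delta$. ∎

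## REFERENCES

[1] E. Bishop and R. R. Phelps, The support functionals of a convex set, in Proc. Sympos. Pure Math., Vol. VII, Amer. Math. Soc., Providence, RI, 1963, pp. 27-35.

[2] J. V. Burke and S. Deng, Weak sharp minima revisited, Part I: Basic theory, Control Cybernet., 31 (2002), pp. 439-469.

[3] N. D. Cuong and A. Y. Kruger, Error bounds revisited, arXiv:2012.03941.

[4] A. L. Dontchev and R. T. Rockafellar, Regularity and conditioning of solution mappings in variational analysis, Set-Valued Anal., 12 (2004), pp. 79-109.

[5] I. Ekeland, On the variational principle, J. Math. Anal. Appl., 47 (1974), pp. 324-353.

[6] L. Huang and Z. Wei, On metric subregularity for convex constraint systems by primal equivalent conditions, arXiv:1610.05671.

[7] G. Li, K. F. Ng and X. Y. Zheng, Unified approach to some geometric results in variational analysis, J. Funct. Anal., 248 (2007), pp. 317-343.

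[8] K. F. Ng and W. H. Yang, Error bounds for abstract linear inequality systems, SIAM J. Optim., 13 (2002), pp. 24-43.

[9] K. F. Ng and X. Y. Zheng, Characterizations of error bounds for convex multifunctions on Banach spaces, Math. Oper. Res., 29 (2004), pp. 45-63.

[10] W. Rudin, Functional Analysis, 2nd ed., McGraw-Hill, New York, 1991.

[11] S. Simons, A convergence theorem with boundary, Pacific J. Math., 40 (1972), pp. 703-708.

[12] X. Y. Zheng and K. F. Ng, Metric regularity and constraint qualifications for convex inequalities on Banach spaces, SIAM J. Optim., 14 (2004), pp. 757-772.

[13] X. Y. Zheng and K. F. Ng, Metric subregularity and constraint qualifications for convex generalized equations in Banach spaces, SIAM J. Optim., 18 (2007), pp. 437-460.
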